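# Two-Sided Estimations of Constraint Multipliers' Norms in Set-Valued Optimization under Gaussian Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider set-valued optimization problems, scalarized by a fixed Gerstewitz functional, in which the constraint $z\in G(x)+Q$ has a nondegenerate Gaussian right-hand side in a separable Banach space $Z$. No constraint qualification is assumed. We look for the best constant in an estimate of the mean norm of the constraint multiplier by the range of the optimal value. For maps with convex graphs and every closed convex cone $Q\neq Z$, we determine this constant, finite or not, up to absolute factors. Without convexity, and for finite-dimensional $Z$, we find it exactly. The main tool is a two-sided estimate, valid for every covariance matrix, of the largest density that the maximum of a Gaussian vector can have when its mean is arbitrary.

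**Key words:** *Lagrange multipliers, set-valued maps, scalarization, Gaussian surface area, anti-concentration*

**Mathematics Subject Classification:** *90C29, 90C31, 49J53, 60G15*

## 1 Introduction

This paper is concerned with the size of the multiplier attached to the constraint in the problem

$$(P_z)\qquad \text{minimize } F(x),\ \text{ subject to } z\in G(x)+Q.$$

For $z=0$, Durea [9, Theorem 3.6] obtained multipliers $(y^*,z^*)$ under two regularity conditions and located the first of them (the notation is explained in Section 2):

$$\|e\|^{-1}\le\|y^*\|\le L_e:=d(e,\operatorname{bd}K)^{-1}.$$

This estimate depends only on the ordering cone $K$ and on the chosen $e\in\operatorname{int}K$. His qualification-free rule [9, Theorem 3.7] also estimates $y^*$, but not $z^*$. In fact, no bound on $z^*$ is possible for a fixed right-hand side: minimizing $-x$ on $[-1,1]$ subject to $x^2\le z$ gives $z^*=1/(2\sqrt z)$ for $0<z<1$, and no multiplier for $z=0$. On the other hand, Clarke [5] showed that, under mild assumptions, problems with inequality constraints have multipliers for almost every $z$. We therefore ask how large $z^*$ can be on average, and how the answer depends on $Q$.

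Suppose that $z$ has a Gaussian law $\gamma$ and that the scalarized objective ranges in an interval of length one. The closest earlier results concern the standard Gaussian measure on $\mathbb R^n$. Ball [1] proved that convex sets have Gaussian surface area at most $4n^{1/4}$. By the coarea formula, this bounds the mean Euclidean norm of $z^*$ in convex problems, whatever the cone. (See [8] for a use of Ball's theorem in the smoothed analysis of condition numbers.) Nazarov [15] showed that the order $n^{1/4}$ is attained. He also proved the bound $\sqrt{2\ln N}+2$ for polyhedra with $N$ facets (see [14], [4]). Related bounds on the density of a Gaussian maximum use the individual variances [7] or the variance of the maximum itself [11].

Here we find the correct order for every cone, every norm and every covariance. Put

$$T:=Q^*\cap S_{Z^*},\qquad \langle\theta,\theta'\rangle_\gamma:=\int\theta(z)\theta'(z)\,d\gamma(z),$$

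and

$$\rho(Q):=\sup\Big\{t\ge0\ \Big|\ \iint\exp\big(t^2\langle\theta,\theta'\rangle_\gamma\big)\,d\mu(\theta)\,d\mu(\theta')\le2\ \text{ for some }\mu\Big\},\tag{1}$$

where $\mu$ runs over the finitely supported probability measures on $T$. Theorem 3.1 shows that, for maps with convex graphs and a fixed scalarization, the best bound on the mean of $\|z^*\|$ lies between $\rho(Q)/6$ and $20\rho(Q)$.

Theorem 3.2 shows that without convexity, and for finite-dimensional $Z$, the best bound is exactly $\rho_1(Q)/\sqrt{2\pi}$. Here $\rho_1(Q)$ is the infimum of Durea's constant $L_q$, formed for the cone $Q$, over suitably normalized $q\in\operatorname{int}Q$. For the standard Gaussian measure we obtain the following values.

| $Q$ | norm of $z^*$ | order of $\rho(Q)$ | $\rho_1(Q)$ |
|---|---|---|---|
| $\{0\}\subset\mathbb R^n$ | Euclidean | $n^{1/4}$ | $\infty$ |
| $\mathbb R^n_+$ | Euclidean | $n^{1/4}$ | $\sqrt n$ |
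| $\mathbb R^n_+$, $n\ge3$ | maximum | $\sqrt{\ln n}$ | $\sqrt n$ |
| product of $k$ Lorentz cones | Euclidean | $k^{1/4}$ | $\sqrt{2k}$ |
| positive semidefinite $n\times n$ matrices | Frobenius | $\sqrt n$ | $\sqrt n$ |

The convex case rests on Theorem 2.1, a statement about Gaussian vectors which contains the results of Ball and Nazarov up to numerical factors. We are not aware of an earlier characterization of this kind in terms of the covariance alone. The double integral in (1) is familiar from the second moment method in Gaussian testing [13], [18]. Our lower estimate uses random polyhedra, as Nazarov's does, but generates them by the classical Gumbel-max device (see [12]). The main new step is the upper estimate, in which an extremal polyhedron is used to construct a measure $\mu$.

## 2 Main Tools

All spaces are real. Let $X,Y$ be Banach spaces and let $Z$ be a separable Banach space. We fix a centered Gaussian measure $\gamma$ on $Z$ and work with its completion. We assume that $\gamma$ is nondegenerate, that is, $|\theta|_\gamma:=\langle\theta,\theta\rangle_\gamma^{1/2}>0$ for every nonzero $\theta\in Z^*$.

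The cone $K\subset Y$ is closed, convex and pointed, $Y\ne\{0\}$, and $e\in\operatorname{int}K$. The cone $Q\subsetneq Z$ is only assumed closed and convex. The positive dual cones are $K^*$ and $Q^*$, and $S_{Z^*}$ is the unit sphere of $Z^*$. We write $\partial$, $\partial^F$, $\partial^C$ for the convex, Fréchet and Clarke subdifferentials, and $d_\Omega$ for the distance to a set $\Omega$.

The scalarizing functional comes from [10]. The properties that we need are collected in [9, Lemma 2.1].

**Lemma 2.1** *The functional $s_e(y):=\inf\{\lambda\mid\lambda e\in y+K\}$ is sublinear, strictly $\operatorname{int}K$-monotone and $L_e$-Lipschitz. Each of its subgradients $y^*$ satisfies $y^*\in K^*$, $y^*(e)=1$ and $\|e\|^{-1}\le\|y^*\|\le L_e$.*

We also use the following known facts.

(A1) If an $\ell$-Lipschitz convex function $f$ has a local minimum over $\Omega$ at $\omega$, then $0\in\partial f(\omega)+\ell\,\partial^Cd_\Omega(\omega)$. The set $\partial^Cd_\Omega(\omega)$ is weak-star compact [6].

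(A2) Integrating a log-concave function on $\mathbb R^N$ with respect to some of its variables gives a log-concave function [17].

(A3) A locally Lipschitz function on an open subset of $Z$ is Gâteaux differentiable $\gamma$-almost everywhere [16].

(A4) A real function on $\mathbb R^n$ which is nonincreasing in each variable is measurable and almost everywhere Fréchet differentiable [3].

Let $\xi=(\xi_1,\dots,\xi_N)$ be a centered Gaussian vector with covariance matrix $\Sigma=(\sigma_{ij})$. For a probability vector $\mu$ and for $b\in\mathbb R^N$, put

$$\mathcal E_t(\mu):=\sum_{i,j}\mu_i\mu_j\exp(t^2\sigma_{ij}),\qquad M_b:=\max_i(\xi_i-b_i).$$

We shall compare the two quantities

$$\rho(\Sigma):=\sup\{t\ge0\mid \mathcal E_t(\mu)\le2\text{ for some }\mu\},\qquad
\Gamma(\Sigma):=\sup_{b,\ \alpha<\beta}\frac{\mathbb P(\alpha<M_b<\beta)}{\beta-\alpha}.$$

The link between them is the random variable

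$$R:=\sum_j\mu_j\exp(t\xi_j-t^2\sigma_{jj}/2),\qquad\text{for which}\quad \mathbb ER=1,\quad\mathbb ER^2=\mathcal E_t(\mu).\tag{2}$$

**Lemma 2.2** *For every $b\in\mathbb R^N$ and $t>0$ there is a probability vector $\mu$ such that*

$$\mathcal E_t(\mu)\le\frac{\mathbb E\exp(2tM_b)}{(\mathbb E\exp(tM_b))^2}.$$

*Proof.* Let $f(x):=\exp(t\max_i(x_i-b_i))$, and let $I$ be the first index at which $M_b$ is attained. Put

$$\mu_i:=\frac{\mathbb E[f(\xi)1_{\{I=i\}}]}{\mathbb Ef(\xi)}.$$

Denote by $\Sigma_j$ the $j$-th column of $\Sigma$. Under the density $\exp(t\xi_j-t^2\sigma_{jj}/2)$, the vector $\xi$ has the law of $\xi+t\Sigma_j$. On the event $\{I=i\}$ we have $f(\xi+t\Sigma_j)\ge f(\xi)\exp(t^2\sigma_{ij})$. Hence

$$\mathbb E[f(\xi)R]=\sum_j\mu_j\,\mathbb Ef(\xi+t\Sigma_j)\ge\mathcal E_t(\mu)\,\mathbb Ef(\xi).$$

By (2) and the Cauchy–Schwarz inequality, the left side is at most $(\mathbb Ef(\xi)^2)^{1/2}\mathcal E_t(\mu)^{1/2}$. Dividing and squaring gives the assertion. □

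A maximum with a large density at one point need not have good exponential moments, so Lemma 2.2 cannot be applied to it directly. We first select a better maximum.

Suppose that $\Sigma$ is nonsingular. Then the distribution function $H(b):=\mathbb P(M_b\le0)$ is smooth. Put

$$D(b):=\sum_i\partial_iH(b),\qquad \mathbf 1:=(1,\dots,1).$$

The density of $M_b$ at $r$ is $D(b+r\mathbf 1)$, so $\Gamma(\Sigma)=\sup D$.

**Lemma 2.3** *Let $\Sigma$ be nonsingular and $\lambda:=\Gamma(\Sigma)/2$. Then $0<\lambda<\infty$, and there are a nonempty set of indices $J$ and real numbers $b_i$, $i\in J$, such that $M:=\max_{i\in J}(\xi_i-b_i)$ and its density $p$ satisfy*

$$p(r)\le2\lambda\exp(-\lambda r),\qquad \mathbb P(M\le-r)\le\exp(-\lambda r)\qquad(r\ge0).\tag{3}$$

*Proof.* If $\varphi_i$ is the density of $\xi_i$, then

$$\partial_iH(b)=\varphi_i(b_i)\,\mathbb P(\xi_j\le b_j\text{ for all }j\ne i\mid\xi_i=b_i).$$

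The conditional laws are nondegenerate and $\varphi_i$ vanishes at infinity. Therefore $H$ and $D$ extend continuously to the compact space $[-\infty,\infty]^N$. Both vanish when some coordinate equals $-\infty$, while setting $b_i=+\infty$ amounts to deleting $\xi_i$. In particular, $0<\lambda<\infty$.

Let $b$ maximize the function

$$D-\lambda(1-H)$$

over $[-\infty,\infty]^N$. The maximal value is at least $\sup D-\lambda=\lambda$, whence

$$\lambda\le D(b)\le2\lambda.$$

So no coordinate of $b$ equals $-\infty$, and the set $J$ of its finite coordinates is nonempty. We delete the other coordinates and keep the notation $H,D$. The first order conditions at $b$ read

$$\sum_{j\in J}\partial_j\partial_iH(b)=-\lambda\,\partial_iH(b)\qquad(i\in J).\tag{4}$$

Put $p_i(r):=\partial_iH(b+r\mathbf 1)$, so that $p=\sum_ip_i$. If $\varphi$ is the joint density of $(\xi_j)_{j\in J}$, then $p_i(r)$ is the integral of $\varphi(x+r\mathbf 1)$ over the convex set

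$$\{x\mid x_i=b_i,\ x_j\le b_j\text{ for }j\ne i\}.$$

Thus $p_i$ is positive, and it is log-concave by (A2). Relation (4) says that $(\ln p_i)'(0)=-\lambda$. Consequently $p_i(r)\le p_i(0)\exp(-\lambda r)$. Summing over $i$ gives the first inequality in (3).

The function $h(r):=\mathbb P(M\le r)=H(b+r\mathbf 1)$ is also log-concave by (A2), and

$$(\ln h)'(0)=D(b)/H(b)\ge\lambda.$$

Hence $h(-r)\le h(0)\exp(-\lambda r)$ for $r\ge0$, which gives the second inequality. □

**Theorem 2.1** *For every covariance matrix $\Sigma$,*

$$\tfrac16\rho(\Sigma)\le\Gamma(\Sigma)\le20\rho(\Sigma).\tag{5}$$

*Moreover, let $c_i>0$ and $b_i\in\mathbb R$. Put $W:=\max_i(c_i\xi_i-b_i)$, and let $A$ be the smallest $c_i$ among the indices at which this maximum is attained. Then*

$$\mathbb E\big[A\,1_{\{\alpha<W<\beta\}}\big]\le20\rho(\Sigma)(\beta-\alpha)\qquad(\alpha<\beta).\tag{6}$$

*Proof.* Suppose first that $\Sigma$ is nonsingular. Take $\lambda$ and $M$ from Lemma 2.3, and let $t:=\lambda/10$. By (3),

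$$\mathbb E\exp(2tM)\le1+2\lambda\int_0^\infty(\exp(2tr)-1)\exp(-\lambda r)\,dr=\frac32.$$

Also by (3), $M$ stochastically dominates the negative of an exponential variable with parameter $\lambda$. Therefore

$$\mathbb E\exp(tM)\ge\frac{\lambda}{\lambda+t}=\frac{10}{11}.$$

Lemma 2.2 gives a probability vector $\mu$, supported in $J$, with $\mathcal E_t(\mu)\le\frac32\cdot\frac{121}{100}<2$. Thus $\rho(\Sigma)\ge t=\Gamma(\Sigma)/20$.

Put $b(r):=((b_j+r)/c_j)_j$. The index at which $W$ is attained is almost surely unique. On the event that it equals $i$, the variable $W$ has the sub-probability density $c_i^{-1}\partial_iH(b(r))$. The left side of (6) is therefore $\int_\alpha^\beta D(b(r))\,dr$, and (6) follows.

For a general $\Sigma$, replace $\xi$ by $\xi+\varepsilon\eta$, where $\eta$ is an independent standard Gaussian vector. No entry of the covariance matrix decreases, so $\rho$ does not increase. For each outcome and all sufficiently small $\varepsilon$, every index which attains the perturbed maximum also attains $W$. Fatou's lemma now yields (6). Taking all $c_i=1$ gives the upper estimate in (5).

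For the lower estimate, let $t>0$ and $\mathcal E_t(\mu)\le2$. Suppose for the moment that all $\mu_i>0$. Take variables $g_i$, independent of each other and of $\xi$, with $\mathbb P(g_i\le r)=\exp(-\exp(-r))$. Put

$$V:=\max_i\big(t\xi_i-t^2\sigma_{ii}/2+\ln\mu_i+g_i\big).$$

Writing $s=\exp(-r)$, we have $\mathbb P(V\le r\mid\xi)=\exp(-sR)$. Hence the density of $V$ at $r$ is

$$s\,\mathbb E[R\exp(-sR)]\ge s\exp(-s\,\mathbb ER^2)\ge s\exp(-2s).\tag{7}$$

Here we used Jensen's inequality for the probability measure with density $R$. At $s=1/2$ the last expression exceeds $1/6$. So $\mathbb P(\alpha<V<\beta)>(\beta-\alpha)/6$ for some interval $(\alpha,\beta)$.

By Fubini's theorem, the same inequality holds for some fixed values of the $g_i$. For these values $V/t$ has the form $M_b$, and we get $\Gamma(\Sigma)>t/6$. If some $\mu_i$ vanish, we apply this argument to the remaining indices and take the omitted $b_i$ sufficiently large. Taking the supremum over $t$ finishes the proof. □

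Theorem 2.1 has a geometric meaning. Let $\xi_i=\langle\theta_i,z\rangle$, where $z$ is standard Gaussian and the $\theta_i$ are Euclidean unit vectors. By the coarea formula, the density of $M_b$ at $r$ is the Gaussian surface area of $\{M_b\le r\}$. Thus (5) gives the order of the largest surface area of a polyhedron whose facet normals belong to a prescribed set. Since $\mathcal E_t(\mu)\ge\exp(t^2)/N$, we have $\rho(\Sigma)\le\sqrt{\ln(2N)}$, and we recover Nazarov's bound up to a constant.

## 3 Estimating the Constraint Multipliers' Norms

Let $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$ have closed graphs. Fix a reference point $a\in Y$, independent of $z$, and put

$$\Omega:=\{(x,y,u)\mid y\in F(x),\ u\in G(x)\},$$

$$v(z):=\inf\{s_e(y-a)\mid(x,y,u)\in\Omega,\ z-u\in Q\}.$$

Clearly $v(z+q)\le v(z)$ for $q\in Q$. If the graphs of $F$ and $G$ are convex, then $v$ is convex.

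A triple $(\bar x,\bar y,\bar u)$ at which the infimum is attained will be called a *solution* of $(P_z)$. By Lemma 2.1, $(\bar x,\bar y)$ is then a weak minimum point of $(P_z)$: no feasible value of $F$ belongs to $\bar y-\operatorname{int}K$. Every weak minimum point arises in this way for a suitable reference point, namely $a=\bar y$.

**Definition 3.1** *A pair $(y^*,z^*)\in K^*\times Q^*$ is a multiplier at a solution $(\bar x,\bar y,\bar u)$ of $(P_z)$ if $y^*(e)=1$, $z^*(z-\bar u)=0$ and*

$$(0,-y^*,-z^*)\in\mathbb R_+\partial^Cd_\Omega(\bar x,\bar y,\bar u).\tag{8}$$

*A multiplier function is a map $z\mapsto z^*(z)$ with measurable norm, defined almost everywhere on the set where $v$ is finite, such that for almost every $z$ each solution of $(P_z)$ has a multiplier of the form $(y^*,z^*(z))$.*

For convex graphs, (8) says that $(\bar x,\bar y,\bar u)$ minimizes the Lagrangian $y^*(y)+z^*(u)$ over $\Omega$. The next lemma is the usual passage from subgradients of the value function to multipliers.

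**Lemma 3.1** *If $-z^*\in\partial^Fv(z)$, then $z^*\in Q^*$ and every solution of $(P_z)$ has a multiplier $(y^*,z^*)$.*

*Proof.* The monotonicity of $v$ gives $z^*\in Q^*$. Let $(\bar x,\bar y,\bar u)$ be a solution and $\bar q:=z-\bar u$. Since $v(z-s\bar q)\le v(z)$ for $s\in[0,1]$, we get $z^*(\bar q)\le0$, and hence $z^*(\bar q)=0$.

Let $\varepsilon\in(0,1)$. For $(x,y,u)\in\Omega$ with $u$ close to $\bar u$,

$$s_e(y-a)\ge v(u+\bar q)\ge s_e(\bar y-a)-z^*(u-\bar u)-\varepsilon\|u-\bar u\|.$$

So the solution is a local minimum point over $\Omega$ of $s_e(y-a)+z^*(u)+\varepsilon\|u-\bar u\|$. Apply (A1) with $\ell:=L_e+\|z^*\|+1$. We obtain $y^*_\varepsilon\in\partial s_e(\bar y-a)$ and $w^*_\varepsilon\in Z^*$ with $\|w_\varepsilon^*\|\le\varepsilon$ such that

$$(0,-y^*_\varepsilon,-z^*-w^*_\varepsilon)\in\ell\,\partial^Cd_\Omega(\bar x,\bar y,\bar u).$$

By Lemma 2.1, $(y^*_\varepsilon)$ has a weak-star cluster point $y^*$ as $\varepsilon\to0$, and this point has the required properties. □

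We can now prove the main result.

**Theorem 3.1** *Let $\rho(Q)\in(0,\infty]$ be given by (1).*

*(i) If $\rho(Q)<\infty$ and the graphs of $F$ and $G$ are convex, then there is a multiplier function such that*

$$\int_{\{\alpha\le v\le\beta\}}\|z^*(z)\|\,d\gamma(z)\le20\rho(Q)(\beta-\alpha)\qquad\text{for all real }\alpha<\beta.\tag{9}$$

*(ii) For every $t\in(0,\rho(Q))$ there are maps $F,G$ with closed convex graphs, defined on $X=Z$, for which every multiplier function satisfies*

$$\int_{\{0\le v\le1\}}\|z^*(z)\|\,d\gamma(z)>\frac t6.$$

*Proof.* (i) We first reduce to the case where $v$ is continuous on an open convex set. The argument is related to the description of compactly epi-Lipschitzian convex sets in [2].

Taking a Dirac measure in (1), we see that $|\theta|_\gamma\ge\sqrt{\ln2}/\rho(Q)$ for all $\theta\in T$. Gaussian variables which converge pointwise to zero have variances tending to zero. Since $Z$ is separable, it follows that every sequence in $T$ has a subsequence converging weak-star to a nonzero functional.

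We may suppose that $C:=\{v<\infty\}$ is nonempty. Let $(w_j)$ be a dense sequence in $C$. The sets

$$C_n:=\operatorname{conv}\{w_1,\dots,w_n\}+Q$$

are closed and convex, and $v$ is bounded above on each of them.

Suppose that all the $C_n$ have empty interior. Put $\bar w_n:=(w_1+\dots+w_n)/n$, and separate $C_n$ from an exterior point lying within $n^{-2}$ of $\bar w_n$. This gives $\theta_n\in T$ with

$$\theta_n(w_j-\bar w_n)\ge-n^{-2}\qquad(j\le n).$$

These $n$ numbers have sum zero, so their absolute values are at most $1/n$. A nonzero weak-star limit of a subsequence of $(\theta_n)$ is then constant on $C$. Thus $\gamma(C)=0$, and there is nothing to prove.

We may therefore suppose that $v$ is bounded above on a nonempty open set. Let $U:=\operatorname{int}C$. At a boundary point of $C$, the function $d_C$ has both zero and a unit supporting functional as subgradients. By (A3), $\gamma(\operatorname{bd}C)=0$. If $v$ takes the value $-\infty$, then $v=-\infty$ on $U$, and again there is nothing to prove.

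Otherwise $v$ is finite and locally Lipschitz on $U$. By (A3) and Lemma 3.1, its Gâteaux derivative defines a multiplier function

$$z^*(z):=-\nabla v(z).$$

Its norm is measurable because $Z$ is separable.

Choose a dense sequence $(z_j)$ in $U$ and subgradients $-z_j^*\in\partial v(z_j)$. Then $z_j^*\in Q^*$. Since $\partial v$ is locally bounded on $U$, the functions

$$v_N(z):=\max_{j\le N}\big(v(z_j)-z_j^*(z-z_j)\big)$$

increase to $v$ on $U$. Let $z\in U$ be a point of differentiability, and let $j(N)$ be any index attaining $v_N(z)$. For $w\in Z$ and $s>0$,

$$-z^*_{j(N)}(w)\le\frac{v(z+sw)-v_N(z)}{s}.$$

Let $N\to\infty$ and then $s\to0$, and do the same with $-w$. We find that $z^*_{j(N)}\to z^*(z)$ weak-star. In particular,

$$\liminf_N\|z^*_{j(N)}\|\ge\|z^*(z)\|.\tag{10}$$

If all the $z_j^*$ vanish, then $v$ is constant on $U$ and (9) is trivial. Otherwise, for large $N$, let $W_N$ be defined like $v_N$, but using only the indices with $z_j^*\ne0$. On the probability space $(Z,\gamma)$ it has the form considered in Theorem 2.1, with

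$$c_j=\|z_j^*\|,\qquad \xi_j=-z_j^*/c_j.$$

As $-\xi_j\in T$, the covariance matrix of these variables satisfies $\rho(\Sigma)\le\rho(Q)$. Let $A_N$ be the corresponding variable $A$.

If $z^*(z)\ne0$, then (10) shows that $W_N(z)=v_N(z)$ for large $N$ and that $\liminf_NA_N(z)\ge\|z^*(z)\|$. By Fatou's lemma and (6),

$$\int_{\{\alpha<v<\beta\}}\|z^*(z)\|\,d\gamma\le\liminf_N\int_{\{\alpha<W_N<\beta\}}A_N\,d\gamma\le20\rho(Q)(\beta-\alpha).$$

Applying this to open intervals which decrease to $[\alpha,\beta]$, we obtain (9).

(ii) By (1) and the lower estimate in (5), there are $\theta_1,\dots,\theta_N\in T$, $b\in\mathbb R^N$ and $\alpha<\beta$ such that $M(z):=\max_i(-\theta_i(z)-b_i)$ satisfies

$$\gamma(\alpha<M<\beta)>t(\beta-\alpha)/6.$$

Define

$$G(x):=\{x\},\qquad F(x):=\Big\{a+se\ \Big|\ 0\le s\le1,\ s\ge\frac{M(x)-\alpha}{\beta-\alpha}\Big\}.$$

Both graphs are closed and convex. We have $M(x)\ge M(z)$ whenever $z-x\in Q$. Therefore, if $\alpha<M(z)<\beta$, then $v(z)=(M(z)-\alpha)/(\beta-\alpha)$, and $(z,a+v(z)e,z)$ is a solution.

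Near almost every such $z$, the function $M$ is affine with derivative $-\theta_i$ for some $i$. A multiplier at this solution makes $z$ a local minimum point of $v+z^*$. Hence $z^*=\theta_i/(\beta-\alpha)$ and $\|z^*\|=1/(\beta-\alpha)$. Integrating over $\{\alpha<M<\beta\}$ gives the assertion. □

The proof of (i) uses only the convexity of $v$, so it also applies to cone-convex maps. For a bounded objective, Lemma 2.1 and Markov's inequality give an estimate in which $G$ does not appear.

**Corollary 3.1** *Suppose that $\rho(Q)<\infty$, that the graphs of $F$ and $G$ are convex, and that $F(X)$ has diameter at most $\Delta$. Then there is a multiplier function such that*

$$\int_{\{v<\infty\}}\|z^*(z)\|\,d\gamma\le20\rho(Q)L_e\Delta.$$

*In particular, for every $s>0$, outside a set of right-hand sides of measure at most $20\rho(Q)L_e\Delta/s$, every solution has a multiplier with $\|e\|^{-1}\le\|y^*\|\le L_e$ and $\|z^*\|\le s$.*

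We next drop convexity. Let $Z$ be finite-dimensional, and let $|\cdot|$ be the Euclidean norm on $Z$ for which $\gamma$ is standard. Its dual norm is $|\cdot|_\gamma$. Let $\theta_0$ be the point of $\operatorname{conv}T$ with the least norm $|\cdot|_\gamma$, and put

$$\rho_1(Q):=1/|\theta_0|_\gamma\in(0,\infty].$$

For $q\in\operatorname{int}Q$ write $L_q:=d(q,\operatorname{bd}Q)^{-1}$, where the distance is taken in the original norm.

**Theorem 3.2** *Let $\dim Z<\infty$. Consider the constants $c$ such that, for every $X$ and all $F,G$ with closed graphs, some multiplier function satisfies*

$$\int_{\{\alpha\le v\le\beta\}}\|z^*(z)\|\,d\gamma\le c(\beta-\alpha)\qquad\text{for all real }\alpha<\beta.$$

*With the convention $\inf\emptyset=\infty$, the infimum of these constants is*

$$\frac{\rho_1(Q)}{\sqrt{2\pi}}=\frac1{\sqrt{2\pi}}\inf_{q\in\operatorname{int}Q}|q|L_q.$$

*Proof.* Let $q\in\operatorname{int}Q$. Choose a basis of $Z$ contained in $Q$ and apply (A4) to $\arctan v$. It follows that $v$ is Fréchet differentiable at almost every point where it is finite. By Lemma 3.1, $z^*(z):=-\nabla v(z)$ is a multiplier function.

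The ball with center $q$ and radius $1/L_q$ lies in $Q$, so $\|z^*(z)\|\le L_q\,z^*(z)(q)$. On every line with direction $q/|q|$, the function $v$ is nonincreasing. The integral of minus its derivative over $\{\alpha\le v\le\beta\}$ is therefore at most $\beta-\alpha$. The conditional density of $\gamma$ on such a line is at most $1/\sqrt{2\pi}$. By Fubini's theorem, $c=|q|L_q/\sqrt{2\pi}$ is admissible.

Suppose that $\theta_0\ne0$, and let $q$ represent $\theta_0$ in the Euclidean structure of $Z$. Then $|q|=|\theta_0|_\gamma$. By the minimality of $\theta_0$, we have $\theta(q)\ge|\theta_0|_\gamma^2$ for all $\theta\in T$. The bipolar theorem gives $q\in\operatorname{int}Q$ and $L_q\le|\theta_0|_\gamma^{-2}$. Thus $|q|L_q\le\rho_1(Q)$.

It remains to prove that every admissible $c$ is at least $\rho_1(Q)/\sqrt{2\pi}$, including when $\theta_0=0$. Write $\theta_0=\sum_{i=1}^N\mu_i\theta_i$ as a convex combination of points of $T$ with positive weights, and put $\eta_i:=\theta_i-\theta_0$. Let $\Lambda$ be a full lattice in a linear complement of $\bigcap_i\ker\eta_i$. Since $\sum_i\mu_i\eta_i=0$, the function $\min_i\eta_i$ is negative at every nonzero point of this complement. Define

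$$w(z):=\theta_0(z)+\max_{k\in\Lambda}\min_i\eta_i(z-k)=\max_{k\in\Lambda}\min_i\big(\theta_i(z)-\eta_i(k)\big).$$

Locally only finitely many $k$ matter, and $w-\theta_0$ is bounded. The second expression shows that $w$ is continuous and nondecreasing along $Q$. It also shows that $w$ is affine near almost every point, with derivative in $T$. The functions $w_\varepsilon(z):=\varepsilon w(z/\varepsilon)$ have the same properties and converge uniformly to $\theta_0$ as $\varepsilon\to0$.

For $h>0$, let $f$ be the truncation of $\frac12-w_\varepsilon/h$ to $[0,1]$. Take

$$X=Z,\qquad F(x)=\{a+f(x)e\},\qquad G(x)=\{x\}.$$

Then $v=f$, and $(z,a+f(z)e,z)$ is a solution of $(P_z)$. Where $f$ is locally affine, $\Omega$ is locally an affine subspace, and (8) forces $z^*=-\nabla f(z)$. Therefore

$$c\ge h^{-1}\gamma(|w_\varepsilon|<h/2).$$

Letting $\varepsilon\to0$ gives $c\ge h^{-1}\gamma(\{z\mid|\theta_0(z)|<h/2\})$. As $h\to0$, the right side tends to $\rho_1(Q)/\sqrt{2\pi}$. □

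The two answers can be compared directly. In coordinates in which $\gamma$ is standard, the integral in (1) equals

$$1+\sum_{j\ge1}\frac{t^{2j}}{j!}\Big|\int\theta^{\otimes j}\,d\mu(\theta)\Big|^2,\tag{11}$$

where tensors carry the Euclidean norm. The term $j=1$ gives $\rho(Q)\le\rho_1(Q)$. Thus the gain from convexity is measured by the higher moments of measures on $T$.

We now compute the values announced in the Introduction. The symbol $\asymp$ means equality up to absolute positive factors.

**Corollary 3.2** *Let $\gamma$ be the standard Gaussian measure.*

*(i) Let $Q=\mathbb R^n_+$ with $n\ge3$, and let $Z^*$ carry the $\ell_p$ norm, $1\le p\le\infty$. With $r:=\min(p,\ln n)$,*

$$\rho(Q)\asymp\sqrt r\;n^{1/(2r)},\qquad\rho_1(Q)=\sqrt n.$$

*(ii) If $Q=\{0\}$ in the Euclidean space $\mathbb R^n$, then $\rho(Q)\asymp n^{1/4}$ and $\rho_1(Q)=\infty$.*

*(iii) If $Q$ is a product of $k$ Lorentz cones, each of dimension at least two, and the norm is Euclidean, then $\rho(Q)\asymp k^{1/4}$ and $\rho_1(Q)=\sqrt{2k}$.*

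*(iv) If $Q$ is the positive semidefinite cone in the space of symmetric $n\times n$ matrices with the Frobenius norm, then $\rho(Q)\asymp\sqrt n$ and $\rho_1(Q)=\sqrt n$.*

*Proof.* In the upper estimates, $t$ and $\mu$ are admissible in (1), so every term of the series in (11) is at most one.

(i) Keeping only the diagonal entries of the $j$-th tensor and using the Cauchy–Schwarz inequality, we get

$$\int\sum_i(t\theta_i)^j\,d\mu\le\sqrt{j!\,n},$$

where $\theta_i$ now denotes a coordinate of $\theta$. Let $j=\lfloor r\rfloor$. We have $s^r\le s^j+s^{j+1}$ for $s\ge0$, and $\|\theta\|_r\ge1$ on $T$. Hence $t^r\le2\sqrt{(j+1)!\,n}$. Since $(j+1)!\le(2r)^r$, this gives $t\le3\sqrt r\,n^{1/(2r)}$.

For the lower estimate, put $k:=\lfloor\sqrt{n\exp(-r)}\rfloor\ge1$ and $m:=\lfloor n/k\rfloor$, so that $k/m\le2\exp(-r)$. Take $k$ disjoint blocks of $m$ coordinates. Choose one coordinate in each block, uniformly and independently, give these coordinates the value $k^{-1/p}$, and set the others equal to zero. Let $\mu$ be the law of this vector. For $t=\sqrt{r/2}\,k^{1/p}$, the integral in (1) is

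$$\Big(1+\frac{\exp(r/2)-1}{m}\Big)^k\le\exp\big(2\exp(-r/2)-2\exp(-r)\big)\le\exp(1/2)<2.$$

If $r=p$, then $k^{1/p}\ge n^{1/(2r)}/4$. The same inequality holds if $r=\ln n$, because then $k=1$ and $n^{1/(2r)}<2$. This proves the estimate of $\rho(Q)$.

Finally, $\sum_i\theta_i\ge1$ on $T$, and $\mathbf 1/n\in\operatorname{conv}T$. So $\theta_0=\mathbf 1/n$.

(ii) The matrix $S:=\int\theta\otimes\theta\,d\mu$ has trace one, so $|S|^2\ge1/n$ and $t^4\le2n$. The lower estimate follows from (i) with $p=2$, since the present set $T$ is larger. For $n\le2$ a Dirac measure suffices. Clearly $\theta_0=0$.

(iii) The cone is self-dual. Let $q_1,\dots,q_k$ be the unit axes of its factors, and let $P$ be the orthogonal projection onto their span. On $T$ we have $|P\theta|^2\ge1/2$. Hence

$$|S|\ge\frac{\operatorname{tr}(PS)}{\sqrt k}\ge\frac1{2\sqrt k},$$

and $t^4\le8k$. The cone $Q^*$ contains the orthant generated by the axes, which gives the lower estimate as in (ii).

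Moreover, $\sum_i\langle\theta,q_i\rangle\ge1/\sqrt2$ on $T$. Choose in each factor a unit vector $u_i$ orthogonal to $q_i$. Averaging the vectors $(q_i\pm u_i)/\sqrt2$ shows that $|\theta_0|=1/\sqrt{2k}$.

(iv) We have $\operatorname{tr}\theta\ge1$ on $T$, and $I/n\in\operatorname{conv}T$. Hence $\rho(Q)\le\rho_1(Q)=\sqrt n$.

Let $\mu$ be the law of $uu^{\mathsf T}$, where $u$ is uniform on $\{\pm n^{-1/2}\}^n$. For an independent copy $u'$, the even moments of $\sqrt n\langle u,u'\rangle$ are at most those of a standard Gaussian variable. Therefore, for $t^2=3n/8$,

$$\mathbb E\exp(t^2\langle u,u'\rangle^2)\le(1-2t^2/n)^{-1/2}=2.$$

Thus $\rho(Q)\ge\sqrt{3n/8}$. □

We have not tried to optimize the factors $1/6$ and $20$. Two questions are left open. The first is to find the corresponding estimates when the reference point $a$ may depend on $z$, so that all weak minimum points are treated at once. The second is whether Theorem 3.2 extends to infinite-dimensional $Z$.
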